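# On the choice of Fourier basis for fitness functions and an exponential threshold for learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitness functions drawn from the Generalized NK (GNK) model are sparse in a Fourier basis. Brookes, Aghazadeh and Listgarten used this to predict that LASSO recovers a function of sparsity $S$, on sequences of length $L$ over $q$ symbols, from a constant times $S\log q^L$ random measurements. For $q>2$ the basis depends on how the alphabet is encoded, a choice that does not affect sparsity. We ask what it does to the number of measurements. We show that the predicted law holds if and only if the encoding is a Hadamard matrix. For the Householder encoding of that work, this means $q=2$ or $q=4$. For every other $q$ we prove that exact recovery has a sharp threshold that is exponential in $L$, with base equal to the harmonic mean of the row maxima of the encoding. For the three standard neighborhood schemes we compute the threshold, including its leading constant. It grows like the square root of the sparsity. For amino acids it has order $\sqrt S\,(3.609\ldots)^L$, whereas the standard coherence bound has base $17.5$.

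## Introduction

Measured fitness functions often have few large epistatic coefficients, and Compressed Sensing (CS) offers a way to exploit this when designing experiments [1, 2]. Brookes, Aghazadeh and Listgarten [1] calculated the sparsity $S$ of the GNK model [3] for every alphabet size, using a Fourier basis built from a Householder matrix. They then estimated the number of random measurements needed for exact recovery as

$$N=C\cdot S\log_{10}q^L, \tag{1}$$

fitted $C=2.62$ to simulations with $q\le4$, and applied the result to amino acids.

The Householder matrix is one of many possible encodings of an alphabet. All of them give the GNK coefficients the same distribution, so the choice looks like a convention. However, the $\ell_1$ norm is not invariant under a change of encoding. Our question is how many measurements $\ell_1$ recovery really needs in a given encoding.

Existing theory does not settle this. The theorem of Candès and Plan [4] behind Eq. 1 contains a coherence factor, which Eq. 1 omits. For amino acids in the Householder basis this factor is about $17.5^L$, but the theorem gives only a sufficient condition. Sharp thresholds are known for Gaussian measurements [5] and, recently, for subsampled transforms with flat entries, such as Fourier and Hadamard matrices [6]. The bases considered here are far from flat. In polynomial approximation, it is understood that large high-order basis functions can mislead unweighted $\ell_1$ minimization, and weights are used to prevent this [7, 8, 9].

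The closest lower bound we know is due to Lecué and Mendelson [10]. They constructed matrices with independent heavy-tailed entries for which a few spiky columns prevent the recovery of even 1-sparse vectors. Our lower bounds use the same mechanism, which is a form of the quotient property [11]. Here, though, the basis is prescribed, its columns are strongly dependent, and the spike heights vary exponentially between measurements. We show that the spikes account for the entire cost of recovery. This gives upper and lower bounds that agree to a factor $1+o(1)$.

The next two sections fix notation. Formal statements and proofs are in the SI.

## Encodings and Fourier bases

Let the alphabet be $\{0,\dots,q-1\}$. An *encoding* is a real $q\times q$ matrix $H$ with $H^TH=qI$ whose column $0$ consists of ones. For a sequence $x$ and an index $a$, both in $\{0,\dots,q-1\}^L$, put

$$\Psi_a(x)=\prod_{l=1}^L H(x_l,a_l). \tag{2}$$

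These functions form an orthonormal basis under the uniform distribution. The function $\Psi_a$ belongs to the epistatic interaction $\operatorname{supp}a=\{l:a_l\ne0\}$, whose size $|a|$ is its *order*. Up to an overall scale, the basis of ref. 1 comes from the *Householder encoding*

$$H(0,c)=H(s,0)=1,\qquad H(s,c)=\sqrt q\,\mathbf 1[s=c]-\frac1{\sqrt q-1}\quad(s,c\ne0). \tag{3}$$

Our results depend on the row maxima of $H$, their harmonic mean, and an associated distribution on symbols:

$$m(s)=\max_c|H(s,c)|,\qquad h=\Big(\frac1q\sum_s\frac1{m(s)}\Big)^{-1},\qquad \mu(s)=\frac{h}{q\,m(s)}. \tag{4}$$

Let $d=\max_s m(s)$. The entries of any row outside column $0$ have mean square one, so $1\le m(s)\le\sqrt{q-1}$. It also follows that $h=1$ exactly when all entries are $\pm1$, that is, when $H$ is a Hadamard matrix.

We write $\mathbb E_\mu$ for expectation when symbols are drawn independently from $\mu$. Two more constants are needed. The first is $\kappa=\max_{c\ne0}\mathbb E_\mu|H(s,c)|$. For the second, call $c$ a *maximizing column* of $s$ if $|H(s,c)|=m(s)$. Then $p$ is the probability that a symbol drawn from $\mu$ and an independent uniform symbol have a maximizing column in common.

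## GNK fitness functions and their estimation

A GNK model assigns to each position $j$ a neighborhood $V^{[j]}\ni j$, here of size at most $K$. The fitness function is a sum of $L$ tables of independent centered Gaussians, with the $j$th table indexed by the symbols in $V^{[j]}$. The three standard schemes use neighborhoods of size exactly $K$:

- *Block* neighborhoods partition the positions.
- *Adjacent* neighborhoods are the $L$ arcs of a circle of positions.
- A *Random* neighborhood consists of $j$ and $K-1$ other uniformly chosen positions, independently for each $j$.

A *Structural* neighborhood consists of $j$ and its contacts in a protein structure.

Write $f=\sum_a\beta_a\Psi_a$. Let $\mathcal T$ be the family of subsets of neighborhoods, and let $\mathcal A=\{a:\operatorname{supp}a\in\mathcal T\}$. By Theorems 1 and 2 of ref. 1, the coefficients in $\mathcal A$ are independent nondegenerate centered Gaussians and the others vanish. Hence

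$$S=|\mathcal A|=\sum_{U\in\mathcal T}(q-1)^{|U|}. \tag{5}$$

We measure $y_i=f(x^i)$ at independent uniform sequences $x^1,\dots,x^N$ and put $X_{ia}=\Psi_a(x^i)$. LASSO with penalty $\nu>0$, and its limit as $\nu\to0$, called *basis pursuit*, are

$$\min_b\ \|y-Xb\|_2^2+\nu\|b\|_1\qquad\text{and}\qquad\min_b\{\|b\|_1:Xb=y\}. \tag{6}$$

*Exact recovery* means that $\beta$ is the unique solution of basis pursuit. No LASSO solution has larger $\ell_1$ norm than a basis pursuit solution. Thus, when $\beta$ does not solve basis pursuit, no sequence of penalties makes LASSO converge to $\beta$. In asymptotic statements, $H$ and $K$ are fixed and $L\to\infty$.

## Results

### The scaling law holds only for Hadamard encodings

If $H$ is Hadamard, ref. 4 gives a law of the form of Eq. 1. For every other encoding, $h>1$ and $\kappa<h$. We show (Theorem 1) that, with probability at least

$$1-2N^2(\kappa/h)^L-2d^KNh^{-L}, \tag{7}$$

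both estimators set *every* coefficient of order at most $K$ to zero, whatever the data and the penalty. The estimate of a GNK fitness function is then orthogonal to the truth. Its mean squared error is at least that of predicting zero everywhere.

The effect is already present at short lengths. For $q=20$, $L=20$ and $K=2$, Eq. 1 prescribes at most $5.2\times10^5$ measurements. By Eq. 7, for any $N\le10^7$, LASSO in the Householder basis selects none of the true coefficients with probability above $0.96$.

### The threshold for exact recovery

For a function $g$ on sequences, put $\hat g(a)=\mathbb E_\mu[g\Psi_a]$. Let $\partial(\beta)$ be the set of vectors $z$ with $\|z\|_\infty\le1$ and $z_a=\operatorname{sgn}\beta_a$ whenever $\beta_a\neq0$. Define

$$\Gamma(\beta)=\min\{\|g\|_\infty:\hat g\in\partial(\beta)\}. \tag{8}$$

Suppose that $\kappa<1$ and $hp<1$. Both conditions hold for the Householder encoding whenever $q\notin\{2,4\}$ (Materials and Methods). For any nonzero fitness function of order at most $K$, we show that $\Gamma$ lies between $1$ and a fixed power of $L$, and that exact recovery has a sharp threshold at

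$$N^*=\Gamma(\beta)\,h^L. \tag{9}$$

That is, the probability of recovery tends to zero for $N\le(1-\varepsilon)N^*$ and to one for $N\ge(1+\varepsilon)N^*$ (Theorem 2).

The following picture guides the proof. For each sequence $x$, some basis function of order $L$ has magnitude $M(x)=\prod_l m(x_l)$ at $x$ and is typically negligible at the other measured sequences. A residual at $x$ can therefore be absorbed at an $\ell_1$ price of $1/M(x)$ per unit. Summing over the measurements, basis pursuit behaves like the deterministic problem

$$\min_b\ \|b\|_1+Nh^{-L}\,\mathbb E_\mu\Big|f-\sum_ab_a\Psi_a\Big|. \tag{10}$$

The vector $\beta$ solves this problem exactly when $Nh^{-L}\ge\Gamma(\beta)$.

### Application to GNK neighborhood schemes

For the Householder encoding with $q\notin\{2,4\}$, and for Block, Adjacent or Random neighborhoods, we can evaluate $\Gamma$ (Theorem 3). The threshold is

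$$N^*=(1+o(1))\;h^L\,\Big(\frac\pi2\sum_{U\in\mathcal T}\omega^{|U|}\Big)^{1/2}, \tag{11}$$

where $\omega$ is an explicit function of $q$ given in Eq. 12. The sum is the sparsity formula of Eq. 5 with $q-1$ replaced by $\omega$. It equals $1+\frac LK((1+\omega)^K-1)$ for Block neighborhoods and $1+L\omega(1+\omega)^{K-1}$ for Adjacent neighborhoods. For Structural neighborhoods of bounded size we obtain $N^*=\Theta(\sqrt S\,h^L)$.

For amino acids, $h\approx3.609$ and $\omega\approx21.30$. Even an additive fitness function, with no epistasis, asymptotically needs about $5.8\sqrt L\,h^L$ measurements.

## Discussion

Two orthonormal bases can represent the same interactions, with the same distribution of coefficients, and yet differ exponentially in the number of measurements LASSO needs. The simulations of ref. 1 were not positioned to reveal this. They used $q\in\{2,3,4\}$ and $L\le13$. Two of those encodings are Hadamard, and for $q=3$ one has $h^{13}<13$.

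The sparsity calculations of ref. 1 are unaffected, and a change of basis restores the form of Eq. 1. For amino acids one can use Paley's Hadamard matrix of order 20 [12]. For arbitrary $q$ one can give up the product form of Eq. 2 and use the Hartley functions $\cos(2\pi a\cdot x/q)+\sin(2\pi a\cdot x/q)$. These are a real version of the characters used in sparse Fourier algorithms such as ref. 13. They are orthonormal and bounded by $\sqrt2$, and those with $a\in\mathcal A$ span the same space as the corresponding $\Psi_a$. So ref. 4 applies with the same $S$.

Our lower bounds concern the estimators of Eq. 6. They do not cover weighted penalties, standardized columns, or fits restricted to low orders. We have not determined the exact exponential base for non-Hadamard encodings with $\kappa\ge1$. For general Structural neighborhoods, the leading constant is given by the linear program of Eq. 8, for which we have no closed form.

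## Materials and Methods

### Constants of the Householder encoding

Let $q\notin\{2,4\}$. Then $m(0)=1$, and every column is maximizing for the symbol $0$. Each other symbol has $m(s)=d>1$ and a single maximizing column, and these columns are distinct. Here $d=\sqrt q-1/(\sqrt q-1)$ for $q\ge5$, and $d=1/(\sqrt3-1)$ for $q=3$.

For $c\ne0$ we have $\sum_{s\ne0}H(s,c)=-1$, so $\rho:=\mathbb E_\mu H(s,c)$ does not depend on $c$. With $\bar m=d-(d-1)/q$ the arithmetic mean of $m$, the constants are

$$h=\frac{qd}{d+q-1},\qquad \rho=\frac{d-1}{d+q-1},\qquad \omega:=\frac{q-1}{h}\Big(\bar m+\frac{\rho^2d}{h}\Big). \tag{12}$$

For $q\ge5$ the first two simplify to $h=\sqrt q\,(q-\sqrt q-1)/(q-2)$ and $\rho=(\sqrt q-2)/(q-2)$. We need three inequalities.

1. **$\kappa<1$.** For $c\ne0$, the numbers $|H(s,c)|$ with $s\ne0$ have mean square one and are not all equal. Their sum is therefore below $q-1$, and $\kappa<\frac hq(1+\frac{q-1}d)=1$.
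2. **$hp<1$.** We have $p=\frac hq+(1-\frac hq)\frac2q$, so $qhp=h^2(1-2/q)+2h$. This equals $q-1-1/(q-2)$ for $q\ge5$, and is less than $2.93$ for $q=3$.
3. **$0<\rho<0.15$.** For $q\ge5$ the upper bound holds because $0.15u^2-u+1.7$ has no real root. For $q=3$, $\rho<0.11$.

The numerical example after Eq. 7 uses $d\approx4.1841$, $h\approx3.6095$, $\kappa/h\approx0.16195$ and $S\le7601$.

### Standard results

*Optimality conditions.* If $b$ solves either problem in Eq. 6, then $X^T\lambda\in\partial(b)$ for some $\lambda\in\mathbb R^N$. Conversely, suppose that $X^T\lambda\in\partial(\beta)$, that $|(X^T\lambda)_a|<1$ off the support of $\beta$, and that the columns of $X$ on the support are linearly independent. Then exact recovery holds [14].

*The coherence bound* [4, Theorem 1.1]. For a universal $C$, a fixed $S$-sparse $\beta$ is exactly recovered with probability at least $1-5q^{-L}-e^{-u}$ if $N\ge C(1+u)\max_{a,x}\Psi_a(x)^2\,S\log q^L$. This holds for any orthonormal basis. For Eq. 2 the maximum is $d^{2L}$.

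*Bennett's inequality* [15, Theorem 2.9]. If $Z_i\in[0,\theta]$ are independent and $\sum\mathbb EZ_i^2\le v$, then for $\xi>0$,

$$\Pr\Big(\sum_i(Z_i-\mathbb EZ_i)\ge\xi\Big)\le\Big(\frac{ev}{\theta\xi}\Big)^{\xi/\theta}. \tag{13}$$

*Local dependence* [16]. Consider a sum of $n$ uniformly bounded variables with variance $\sigma^2$ and a dependency graph of maximum degree at most $\Delta\ge1$. The standardized sum is asymptotically normal if $n\Delta^2/\sigma^3\to0$.

## S1 Formal statements and proofs

### S1.1 Preliminaries

An expectation without subscript refers to uniform symbols or sequences. "With high probability" (w.h.p.) means with probability $1-o(1)$. Put

$$t=Nh^{-L},\qquad M(x)=\prod_lm(x_l),\qquad r_a(x)=\frac{|\Psi_a(x)|}{M(x)}\in[0,1].$$

By the definition of $\mu$, every function $F$ satisfies

$$N\,\mathbb E[F/M]=t\,\mathbb E_\mu F. \tag{S1}$$

Each symbol $s$ has a maximizing column $c(s)\ne0$, because the entries of its row outside column $0$ have mean square one. Let $a(x)=(c(x_1),\dots,c(x_L))$. This index has order $L$, and $r_{a(x)}(x)=1$. Define $R_j=\sum_{i\ne j}r_{a(x^j)}(x^i)$.

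Call $\lambda\in\mathbb R^N$ *feasible* if $\|X^T\lambda\|_\infty\le1$, and write $u_j=|\lambda_j|M(x^j)$. For feasible $\lambda$, the constraint at the column $a(x^j)$ gives the first inequality below. Eq. S1 gives the second.

$$u_j\le1+R_j\max_iu_i,\qquad \mathbb E[R_j\mid x^j]\le t\kappa^L. \tag{S2}$$

### S1.2 Failure for non-Hadamard encodings

**Theorem 1.** *Let $H$ be an encoding that is not Hadamard. Then $h>1$ and $\kappa<h$. For all $L$, $K$ and $N$, the following holds with at least the probability in Eq. 7: for every $y$ and every $\nu>0$, every solution $b$ of either problem in Eq. 6 has $b_a=0$ for all $|a|\le K$.*

*Proof.* We have $m\ge1$, with strict inequality for some symbol. So $h>1$, and Cauchy–Schwarz gives

$$\kappa/h=\max_{c\neq0}\mathbb E\big[|H(s,c)|/m(s)\big]\le(\mathbb E\,m^{-2})^{1/2}<1.$$

By Markov's inequality and Eqs. S1 and S2, with the stated probability both $\sum_jR_j\le\frac12$ and $2d^K\sum_i1/M(x^i)<1$. Eq. S2 then gives $\max_iu_i\le2$ for every feasible $\lambda$. For $|a|\le K$ we have $|\Psi_a|\le d^K$, and hence $|(X^T\lambda)_a|<1$. The optimality condition forces $b_a=0$. ∎

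### S1.3 The threshold for exact recovery

**Theorem 2.** *Let $H$ be an encoding with $\kappa<1$, and fix $K$ and $\varepsilon\in(0,1)$. There are constants $D(H,K)$ and $C_1(H)$ such that the following statements hold, uniformly over nonzero $\beta$ supported on orders at most $K$. For large $L$, $1\le\Gamma(\beta)\le L^D$. Moreover:*

*(i) If $N\le(1-\varepsilon)h^L$, then w.h.p. the conclusion of Theorem 1 holds.*

*(ii) If $N\le(1-\varepsilon)\Gamma(\beta)h^L$, then w.h.p. $\beta$ is not a solution of basis pursuit.*

*(iii) If $N\ge C_1\Gamma(\beta)h^L$, then w.h.p. exact recovery holds. If also $hp<1$, then $C_1$ can be replaced by $1+\varepsilon$.*

The proof uses three lemmas, which are proved after the theorem. They assume $\kappa<1$ and $t\le L^{O(1)}$. Since $\kappa<1$, the encoding is not Hadamard, and $\zeta:=\max(\kappa,\mathbb E_\mu[1/m])<1$. Using Eq. S1 and $H(s,c)^2/m(s)\le|H(s,c)|$, we get

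$$N\,\mathbb E r_a\le t\kappa^{|a|},\qquad N\,\mathbb E r_a^2=t\,\mathbb E_\mu[\Psi_a^2/M]\le t\zeta^L. \tag{S3}$$

The first lemma limits how much a column can gain by being tailored to the sample.

**Lemma 1.** *There is $C_0=C_0(H)\ge1$ such that for each fixed $\theta\in(0,1]$, w.h.p. every $a$ satisfies*

$$\sum_ir_a(x^i)\,\mathbf 1[r_a(x^i)\le\theta]\le t\kappa^{|a|}+C_0\theta.$$

The second compares feasible vectors with functions bounded by $t$.

**Lemma 2.** *Fix a deterministic family of $L^{O(1)}$ functions $F=\sum_aw_a\Psi_a$ with $\|w\|_1\le1$. W.h.p., every $F$ in the family and every feasible $\lambda$ satisfy*

$$\Big|\sum_i\lambda_iF(x^i)\Big|\le t\,\mathbb E_\mu|F|+e^{-\Omega(L)}.$$

The third prescribes the low-order values of $\hat g$ at polynomial cost.

**Lemma 3.** *There is $D$ such that, for large $L$ and every $z$ supported on orders at most $K$, some function $g_z$ satisfies $\|g_z\|_\infty\le L^D\|z\|_\infty$, $\hat g_z(a)=z_a$ for $|a|\le K$, and $|\hat g_z(a)|\le\frac12\|z\|_\infty$ for $|a|>K$.*

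*Proof of Theorem 2.* Let $\mathcal B$ be the support of $\beta$, so $|\mathcal B|\le L^{O(1)}$. Since $|\hat g(a)|\le\kappa^{|a|}\|g\|_\infty$, we have $\Gamma\ge1$. Lemma 3 with $z=\operatorname{sgn}\beta$ gives $\Gamma\le L^D$. Put $\gamma=L^{-D-1}$.

**(i)** Apply Lemma 2 to the $\Psi_a$ with $|a|\le K$. Every feasible $\lambda$ has $|(X^T\lambda)_a|\le1-\varepsilon+o(1)<1$ for these $a$, and the optimality condition gives the claim.

**(ii)** Let $\mathcal C=\{\hat g:\|g\|_\infty\le t\}$. We first show that, for large $L$, the $\ell_\infty$ distance from $\mathcal C$ to $\partial(\beta)$ exceeds $\gamma$.

Suppose instead that $\|g\|_\infty\le t$ and that $\hat g$ is within $\gamma$ of $\partial(\beta)$. Let $z$ equal $\operatorname{sgn}\beta-(1-3\gamma)\hat g$ on $\mathcal B$ and zero elsewhere, so $\|z\|_\infty\le4\gamma$. Put $g'=(1-3\gamma)g+g_z$. Then $\hat g'=\operatorname{sgn}\beta$ on $\mathcal B$, and off $\mathcal B$,

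$$|\hat g'(a)|\le(1-3\gamma)(1+\gamma)+2\gamma\le1.$$

Thus $\Gamma\le t+4/L$. This contradicts $t\le(1-\varepsilon)\Gamma$ and $\Gamma\ge1$.

Separating the two compact convex sets gives a deterministic $w$ with $\|w\|_1=1$ such that $F=\sum_aw_a\Psi_a$ satisfies

$$\langle w,z\rangle\ge\max_{\|g\|_\infty\le t}\mathbb E_\mu[gF]+\gamma=t\,\mathbb E_\mu|F|+\gamma\qquad\text{for all }z\in\partial(\beta).$$

If $\beta$ solves basis pursuit, this applies to $z=X^T\lambda$ for some feasible $\lambda$. Then $\sum_i\lambda_iF(x^i)\ge t\,\mathbb E_\mu|F|+\gamma$, which w.h.p. is excluded by Lemma 2.

**(iii)** Adding measurements preserves exact recovery, so we may take the least admissible $N$. Then $1\le t\le L^{O(1)}$. Let $g^*$ attain the minimum in Eq. 8, and put $g=(1-\gamma)g^*+\gamma g_{\operatorname{sgn}\beta}$. Then

$$\|g\|_\infty\le\Gamma+1/L,\qquad\hat g=\operatorname{sgn}\beta\ \text{ on }\mathcal B,\qquad|\hat g|\le1-\gamma/2\ \text{ off }\mathcal B.$$

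For any function $G$, define $\lambda[G]_i=G(x^i)/(tM(x^i))$. We turn $\lambda[g]$ into a certificate of exact recovery in three steps.

*Low orders.* By Eqs. S1 and S3, $(X^T\lambda[G])_a$ has mean $\hat G(a)$ and variance at most $\|G\|_\infty^2\zeta^L$. There are $e^{o(L)}$ indices with $|a|\le\sqrt L$. By Chebyshev's inequality and a union bound, w.h.p.

$$|(X^T\lambda[G])_a-\hat G(a)|\le\zeta^{L/4}\qquad(|a|\le\sqrt L), \tag{S4}$$

both for $G=g$ and for $G=g_{e_b}$ with $b\in\mathcal B$. Here $e_b$ is a coordinate vector.

*High orders.* If $|a|>\sqrt L$, then $t\kappa^{|a|}=o(1)$. For the first assertion of (iii), take $C_1=2C_0$ and $\lambda=\lambda[g]$. Lemma 1 with $\theta=1$ gives $|(X^T\lambda)_a|\le\frac12+o(1)$ for all such $a$.

For the second assertion, assume $hp<1$ and take $\theta=\varepsilon/(2C_0)$. Call two sequences *linked* if some $r_a$ exceeds $\theta$ at both. Each position where $a_l$ is not maximizing multiplies $r_a$ by at most a constant less than one. So linked sequences have a maximizing column in common at all but $O(1)$ positions.

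Let $I$ be the set of $i$ such that $x^i$ is linked to some $x^j$ with $j\ne i$. By Eq. S1,

$$\mathbb E\sum_{i\in I}\frac1{M(x^i)}\le tN\,L^{O(1)}p^L=L^{O(1)}(hp)^L.$$

Obtain $\lambda$ from $\lambda[g]$ by setting the entries in $I$ to zero. For $|a|\le\sqrt L$ we have $|\Psi_a|\le d^{\sqrt L}$, so w.h.p. this changes all those $(X^T\lambda)_a$ by $e^{-\Omega(L)}$. For $|a|>\sqrt L$, at most one remaining measurement has $r_a>\theta$. Lemma 1 therefore gives

$$|(X^T\lambda)_a|\le\frac{\|g\|_\infty}t\big(1+C_0\theta+o(1)\big)\le\frac{1+\varepsilon/2+o(1)}{1+\varepsilon}.$$

In both cases, $X^T\lambda$ is within $e^{-\Omega(L)}$ of $\operatorname{sgn}\beta$ on $\mathcal B$, and has magnitude at most $1-\gamma/3$ off $\mathcal B$.

*Correction on the support.* By Eq. S4, the matrix with entries $(X^T\lambda[g_{e_b}])_a$, for $a,b\in\mathcal B$, is exponentially close to the identity. It is invertible, so the columns of $X$ in $\mathcal B$ are independent. We can also add to $\lambda$ a combination of the $\lambda[g_{e_b}]$, with exponentially small coefficients, that makes $X^T\lambda=\operatorname{sgn}\beta$ on $\mathcal B$.

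This addition changes any $(X^T\lambda)_a$ by at most $e^{-\Omega(L)}\sum_ir_a(x^i)$. By Lemma 1 with $\theta=1$, the change is at most $e^{-\Omega(L)}(t+C_0)=o(\gamma)$. The inequalities off $\mathcal B$ remain strict, and exact recovery follows. ∎

*Proof of Lemma 1.* Apply Eq. 13 with $\xi=C_0\theta$ and $v=t\zeta^L$, using Eq. S3. For each $a$ the failure probability is at most $L^{O(1)}\zeta^{C_0L}$. Choose $C_0\ge1$ with $\zeta^{C_0}<1/q$ and sum over the $q^L$ indices. ∎

*Proof of Lemma 2.* The main step is to bound $\max_iu_i$ by a constant for all feasible $\lambda$. The sums $R_j$ need not all be small, so Eq. S2 alone does not suffice.

Since $h^2\le q-1$, we have $N^2\le L^{O(1)}(q-1)^L$. For a small constant $\delta>0$, the expected number of pairs of measurements within Hamming distance $\delta L$ is at most

$$N^2q^{-L}\sum_{j\le\delta L}\binom Ljq^j=o(1).$$

So w.h.p. there is no such pair. By Lemma 1 with $\theta=1$, w.h.p. also $R_j\le C_0+1$ for all $j$.

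Choose a constant $A$ with $e^{-A\delta/d}(C_0+1)\le\frac12$. Put $\alpha=A/L$ and

$$k(s,s')=(1-\alpha)\operatorname{sgn}\big(H(s',c(s'))\big)\,H(s,c(s'))+\alpha\,\mathbf 1[s=s'].$$

We have $\mathbf 1[s=s']=\frac1q\sum_cH(s',c)H(s,c)$ and $\frac1q\sum_c|H(s',c)|\le1$. So $k(\cdot,s')$ is a combination of columns of $H$ with coefficients of $\ell_1$ norm at most one. The same is true of $\mathcal K(\cdot,x')=\prod_lk(\cdot,x'_l)$ in the basis $\Psi_a$. Hence $|\sum_i\lambda_i\mathcal K(x^i,x^j)|\le1$ for every feasible $\lambda$ and every $j$.

Now $k(s,s)=(1-\alpha)m(s)+\alpha\le d$. For $s\ne s'$,

$$\frac{|k(s,s')|}{k(s,s)}\le\Big(1-\frac\alpha d\Big)\frac{|H(s,c(s'))|}{m(s)}.$$

Multiplying over positions gives $|\mathcal K(x^i,x^j)|\le e^{-A\delta/d}\,r_{a(x^j)}(x^i)\,\mathcal K(x^i,x^i)$ for $i\ne j$. The numbers $v_i=|\lambda_i|\mathcal K(x^i,x^i)$ therefore satisfy $v_j\le1+\frac12\max_iv_i$. Thus $v_i\le2$, and $u_i\le2(1-\alpha)^{-L}\le3e^A$ for large $L$.

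Returning to Eq. S2, we obtain

$$\Big|\sum_j\lambda_jF(x^j)\Big|\le\sum_j\frac{|F(x^j)|}{M(x^j)}+3e^A\sum_jR_j\frac{|F(x^j)|}{M(x^j)}.$$

The right side does not involve $\lambda$. Its first sum has mean $t\,\mathbb E_\mu|F|$. Its variance is at most $t\zeta^L$, by Eq. S3 and $F^2\le\sum_a|w_a|\Psi_a^2$. The second sum has mean at most $t^2\kappa^L$, because $\mathbb E_\mu|F|\le1$. Chebyshev's and Markov's inequalities, with a union bound over the family, finish the proof. ∎

*Proof of Lemma 3.* Write $b\preceq a$ if $a$ agrees with $b$ on $\operatorname{supp}b$. Define

$$\Xi_b(x)=\prod_{l\in\operatorname{supp}b}H(x_l,b_l)\frac{m(x_l)}h.$$

A factor $m/h$ turns $\mu$ into the uniform distribution. With $\rho_c=\mathbb E_\mu H(s,c)$, this gives

$$\hat\Xi_b(a)=\mathbf 1[b\preceq a]\prod_{l\in\operatorname{supp}a\setminus\operatorname{supp}b}\rho_{a_l}. \tag{S5}$$

Let $J$ be disjoint from $\operatorname{supp}b$. Multiplying $\Xi_b$ by $\prod_{l\in J}(1-m(x_l)/h)$ multiplies Eq. S5 by $\mathbf 1[J\subseteq\operatorname{supp}a]$. Summing over all such $J$ of size $j$ multiplies it by $\binom{|a|-|b|}j$. So for any fixed polynomial $Q$ and any $|b|\le K$, there is $G_b$ with

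$$\|G_b\|_\infty=O(L^{\deg Q}),\qquad\hat G_b(a)=Q(|a|-|b|)\,\hat\Xi_b(a).$$

Put $w_n=\binom{n+K}K\kappa^n$ for $n\ge0$. Polynomials in $n$ are dense in the weighted space $\ell_1(w)$. Indeed, suppose a bounded sequence $\tau_n$ annihilates them. The series $\sum_n\tau_nw_nu^n$ has radius of convergence above one, and it vanishes at $u=1$ together with all its derivatives. So $\tau=0$. We may therefore fix $Q$ with

$$\sum_{n\ge0}w_n\big|Q(n)-\mathbf 1[n=0]\big|\le\tfrac13.$$

For given $a$ and $n$, at most $\binom{n+K}K$ indices $b\preceq a$ have $|b|\le K$ and $|a|-|b|=n$. Each has $|\hat\Xi_b(a)|\le\kappa^n$. Hence $G=\sum_bz_bG_b$ satisfies $\|\hat G-z\|_\infty\le\frac13\|z\|_\infty$ and $\|G\|_\infty\le L^{O(1)}\|z\|_\infty$.

Repeat the construction on the part of $z-\hat G$ of order at most $K$, and sum the resulting series. The sum is exact on orders at most $K$. On higher orders its transform is bounded by $\sum_{j\ge1}3^{-j}\|z\|_\infty=\frac12\|z\|_\infty$. ∎

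### S1.4 The threshold for GNK fitness functions

**Theorem 3.** *Let $H$ be the Householder encoding with $q\notin\{2,4\}$. Let $\beta$ be the coefficient vector of a GNK fitness function whose neighborhoods have size at most a fixed $K$.*

*(i) For Block, Adjacent or Random neighborhoods,*

$$\Gamma(\beta)^2\Big/\sum_{U\in\mathcal T}\omega^{|U|}\longrightarrow\frac\pi2\quad\text{in probability.}$$

*(ii) If each position lies in a bounded number of neighborhoods, then $\Gamma(\beta)=\Theta(\sqrt S)$ almost surely.*

Contacts are symmetric, so part (ii) covers Structural neighborhoods. Eq. 11 follows from part (i) and Theorem 2, applied conditionally on $\beta$. Note that $L\le S\le Lq^K$.

We first construct functions that satisfy the constraints of Eq. 8 and have small variance, and then compress their range. Call a function $P=P_0+\sum_jP_j$ *local* if:

- $P_0$ is a constant in $[-1,1]$;
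- there are $O(L)$ other terms, each bounded by $O(1)$, with $\mu$-mean zero, and depending on $O(1)$ positions;
- each position affects $O(\log L)$ terms.

For $z\in[-1,1]^{\mathcal A}$, define

$$P^z=\sum_{b\in\mathcal A}p_b\,\Xi_b,\qquad p_b=\sum_{b'\preceq b}(-\rho)^{|b|-|b'|}z_{b'}. \tag{S6}$$

**Lemma 4.** *For any neighborhoods, $\hat P^z=z$ on $\mathcal A$. Suppose that the neighborhoods are Adjacent, or that any two neighborhoods that differ as sets share at most two positions. Then for large $L$, $|\hat P^z|\le0.93$ off $\mathcal A$.*

**Lemma 5.** *For any neighborhoods, $\operatorname{Var}_\mu P^z=O(L)$, and $\operatorname{Var}_\mu P^z=\Theta(L)$ if $z$ is a vector of signs. If the signs are independent and uniform, and each position lies in $O(\log L)$ neighborhoods, then $\operatorname{Var}_\mu P^z/\sum_{U\in\mathcal T}\omega^{|U|}\to1$ in probability.*

**Lemma 6.** *Let $P$ be local, let $\sigma=\Omega(\sqrt L)$, and put $W=(P-P_0)/\sigma$. Let $\phi$ be a fixed bounded function with bounded first and second derivatives, and suppose that $\mathbb E_\mu\phi'(W)=\Omega(1)$. Then*

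$$g=P_0+\sigma\,\frac{\phi(W)-\mathbb E_\mu\phi(W)}{\mathbb E_\mu\phi'(W)}$$

*satisfies $\|\hat g-\hat P\|_\infty=O(L^{-1/2}\log^3L)$.*

*Proof of Theorem 3.* Two given Random neighborhoods share three positions with probability $O(L^{-3})$. A given position lies in at least $n$ neighborhoods besides its own with probability at most $K^n/n!$. So w.h.p. Random neighborhoods meet the hypotheses of Lemmas 4 and 5, and we condition on such neighborhoods. Block and Adjacent neighborhoods always meet them. In all these cases $P^z$ is local.

*Lower bound.* Let $P=P^{\operatorname{sgn}\beta}$ and $\sigma^2=\operatorname{Var}_\mu P=\Theta(L)$. Each $\Xi_b$ depends only on positions in a member of $\mathcal T$, so $P$ is a combination of the $\Psi_a$ with $a\in\mathcal A$. Any $g$ admissible in Eq. 8 has $\hat g=\hat P$ on $\mathcal A$. Hence $\mathbb E_\mu[gP]=\mathbb E_\mu P^2$, and

$$\Gamma\ge\frac{\mathbb E_\mu P^2}{\mathbb E_\mu|P|}\ge\sigma.$$

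This is the lower bound in (ii). In case (i), the central limit theorem for local dependence shows that $W=(P-P_0)/\sigma$ converges in law to a standard normal $Z$. Since $\mathbb E_\mu W^2=1$, it follows that $\mathbb E_\mu|P|/\sigma\to\sqrt{2/\pi}$. Thus $\Gamma\ge(\sqrt{\pi/2}-o(1))\,\sigma$.

*Upper bound up to a constant.* For every $z\in[-1,1]^{\mathcal A}$ there is a local function of variance $O(L)$ whose transform equals $z$ on $\mathcal A$ and has magnitude at most $0.93$ elsewhere. In case (i) this is $P^z$.

In case (ii), join two positions if they share a neighborhood. Let $J_b$ be the set of positions outside $\operatorname{supp}b$ that are joined to it, and use

$$z_0+\sum_{b\in\mathcal A\setminus\{0\}}(z_b-z_0\rho^{|b|})\,\Xi_b\prod_{l\in J_b}\frac{m(x_l)}h.$$

Each term depends on $O(1)$ positions and each position affects $O(1)$ terms, so this function is local with variance $O(L)$. The transform of $\Xi_b\prod_{J_b}(m/h)$ at $a$ is $\rho^{|a|-|b|}$ if $b$ is the restriction of $a$ to a connected component of $\operatorname{supp}a$. Otherwise it is zero. So the whole transform equals $z$ on $\mathcal A$. Elsewhere its magnitude is at most

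$$\rho^2+\max_{n\ge2}n(1+\rho)\rho^{n-1}<0.4,$$

where $n$ stands for the number of components.

In either case, apply Lemma 6 with $\phi=\sin$. Take the scale in that lemma to be a constant multiple of $\sqrt L$ exceeding the standard deviation, so that $\mathbb E_\mu\cos W\ge\frac12$. This gives a function bounded by $O(\sqrt L)$ with the same transform up to $o(1)$, uniformly in $z$. Iterating on the residual in $\mathcal A$, as in Lemma 3, gives for each $z\in\mathbb R^{\mathcal A}$ a function $G_z$ with

$$\|G_z\|_\infty=O(\sqrt L)\,\|z\|_\infty,\qquad\hat G_z=z\text{ on }\mathcal A,\qquad|\hat G_z|\le0.95\,\|z\|_\infty\text{ off }\mathcal A. \tag{S7}$$

Taking $z=\operatorname{sgn}\beta$ proves (ii).

*The constant in case (i).* Apply Lemma 6 to the $P$ and $\sigma$ of the lower bound, with $\phi(u)=\tanh(Au)$ for fixed $A>0$. The central limit theorem gives $\mathbb E_\mu\phi(W)\to0$ and $\mathbb E_\mu\phi'(W)\to\mathbb E\phi'(Z)=\mathbb E[Z\tanh(AZ)]$.

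The transform of the resulting $g$ is $\operatorname{sgn}\beta+o(1)$ on $\mathcal A$, and has magnitude at most $0.93+o(1)$ elsewhere. By Eq. S7, adding a function bounded by $o(\sqrt L)$ makes $g$ admissible in Eq. 8. Hence

$$\Gamma\le\frac{(1+o(1))\,\sigma}{\mathbb E[Z\tanh(AZ)]}.$$

The denominator tends to $\sqrt{2/\pi}$ as $A\to\infty$. So $\Gamma/\sigma\to\sqrt{\pi/2}$, and Lemma 5 completes the proof. ∎

*Proof of Lemma 4.* Let $B=\operatorname{supp}a$ and $n=|B|$. Write $a|_U$ for the index that agrees with $a$ on $U$ and is zero elsewhere. Eqs. S5 and S6 give

$$\hat P^z(a)=\sum_{U\in\mathcal T,\ U\subseteq B}z_{a|_U}\,\rho^{\,n-|U|}\chi_U,\qquad\chi_U=\sum_{U'\in\mathcal T,\ U\subseteq U'\subseteq B}(-1)^{|U'|-|U|}.$$

If $B\in\mathcal T$, then $\chi_U=\mathbf 1[U=B]$, which proves the first claim. Now let $B\notin\mathcal T$. Then $U\neq B$ and $|\chi_U|\le2^{n-|U|-1}$. Since $\rho<0.15$, the term of $U$ has magnitude at most $\frac12(0.3)^{n-|U|}$.

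*Neighborhoods sharing at most two positions.* If $n\le4$, the total is at most $\frac12(1.3^4-1)<0.93$. Let $n\ge5$. The sets with $|U|\le3$ contribute at most $\frac12\sum_{j\le3}\binom nj0.3^{n-j}$. This decreases in $n$ and is below $0.61$ at $n=5$.

A set $U$ with $|U|\ge4$ lies in a unique neighborhood $V$, so $\chi_U=\mathbf 1[U=V\cap B]$. No two contributing sets of this kind share a triple. Hence at most one has size $n-1$, and at most $\binom n3/\binom{n-i}3\le\frac14\binom{i+4}3$ have size $n-i$. Together they contribute at most

$$0.15+\frac14\sum_{i\ge2}\binom{i+4}3\,0.15^i<0.31.$$

The total is again below $0.93$.

*Adjacent neighborhoods.* If $n\ge L/K$, the total is at most $\frac12\sum_{j\le K}\binom nj0.3^{n-j}=o(1)$. Otherwise two cyclically consecutive elements of $B$ are more than $K$ apart. Cut the circle between them. A subset of $B$ then lies in $\mathcal T$ exactly when its diameter is less than $K$.

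Let $U$ be nonempty. If an element of $B\setminus U$ lies between the ends of $U$, adding or removing it pairs off the terms of $\chi_U$, so $\chi_U=0$. Otherwise $U$ is a run of consecutive elements of $B$. Adding or removing the predecessor of the run cancels all $U'$ that extend further left than the predecessor. The same applies on the right. The remaining $U'$ correspond to a downward-closed family on at most two points, so $|\chi_U|\le1$.

There are $i+1$ runs of size $n-i$. Including $U=\emptyset$, the total is at most $\sum_{i\ge1}(i+1)0.15^i+\frac12(0.3)^2<0.43$. ∎

*Proof of Lemma 5.* Functions $\Xi_b$ with different supports are orthogonal under $\mu$. So

$$\mathbb E_\mu(P^z)^2=\sum_{U\in\mathcal T}Y_U,\qquad Y_U=\mathbb E_\mu\Big(\sum_{\operatorname{supp}b=U}p_b\Xi_b\Big)^2=O(1).$$

The variance is this sum without $Y_\emptyset=z_0^2$, and is therefore $O(L)$. If $z$ is a vector of signs, then $|p_b|\ge1-\rho$ whenever $|b|=1$. The $q-1$ functions $\Xi_b$ at a given position are linearly independent, so each of the $L$ singletons has $Y_U=\Omega(1)$.

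Now let the signs be independent and uniform. For $b,b'$ with support $U$, the mean of $p_bp_{b'}$ is $\prod_{l\in U}(\mathbf 1[b_l=b'_l]+\rho^2)$. So the mean of $Y_U$ is the $|U|$th power of

$$\frac1h\sum_{c,c'\ne0}\big(\mathbf 1[c=c']+\rho^2\big)\,\mathbb E\big[m(s)H(s,c)H(s,c')\big].$$

We have $\sum_{c\ne0}H(s,c)^2=q-1$. Also, $\sum_{c\ne0}H(s,c)$ equals $q-1$ for $s=0$ and $-1$ otherwise. The last display therefore equals

$$\frac{q-1}h\Big(\bar m+\rho^2\,\frac{q-1+d}q\Big)=\omega.$$

Each $Y_U$ is unchanged by $z\mapsto-z$, so conditioning on $z_0$ does not change its mean. Given $z_0$, the variables $Y_U$ and $Y_{U'}$ are independent when $U$ and $U'$ are disjoint. The conditional variance of $\sum_UY_U$ is thus $O(L\log L)$, while its mean is $\Theta(L)$. Chebyshev's inequality gives the claim. ∎

*Proof of Lemma 6.* We use the decomposition familiar from Stein's method for local dependence [16]. Fix $a$, and put $n=|a|$ and $\bar\Psi=\Psi_a-\mathbb E_\mu\Psi_a$. Then $\mathbb E_\mu|\bar\Psi|\le2\kappa^n$.

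Write $P-P_0=P'+P''+P'''$. Here $P'$ collects the terms that involve a position of $\operatorname{supp}a$. The sum $P''$ collects the other terms that share a position with a term of $P'$, and $P'''$ collects the rest. Then $|P'|=O(n\log L)$ and $|P''|=O(n\log^2L)$. By the mean value theorem,

$$\sigma\phi(W)=\sigma\phi\Big(\frac{P''+P'''}\sigma\Big)+P'\,\phi'\Big(\frac{P'''}\sigma\Big)+O\Big(\frac{n^2\log^3L}\sigma\Big).$$

Multiply by $\bar\Psi$ and take expectations. The first term vanishes because $P''+P'''$ is independent of $\bar\Psi$. In the second, $P'''$ is independent of $(P',\bar\Psi)$, and $\mathbb E_\mu[P'\bar\Psi]=\operatorname{Cov}_\mu(P,\Psi_a)$. Replacing $\mathbb E_\mu\phi'(P'''/\sigma)$ by $\mathbb E_\mu\phi'(W)$ adds an error of the same order as the third term. Hence

$$\operatorname{Cov}_\mu(\sigma\phi(W),\Psi_a)=\mathbb E_\mu[\phi'(W)]\operatorname{Cov}_\mu(P,\Psi_a)+O\Big(\frac{n^2\kappa^n\log^3L}\sigma\Big).$$

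Since $n^2\kappa^n$ is bounded and $\mathbb E_\mu g=\mathbb E_\mu P$, the lemma follows. ∎
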